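# Quantum Perceptron with Classical Examples: Which Register Needs Superposition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Several quantum perceptrons look for a separator of $N$ examples among $K$ candidate hyperplanes. The version space perceptron of Wiebe et al. queries hyperplanes in superposition and examples one at a time, at cost $N\sqrt K$. The hybrid perceptron of Roget et al. does the opposite, at cost $K\sqrt N$. Superposing both registers gives $\sqrt{NK}$. We ask whether the first two algorithms are optimal for the access they use. The hybrid perceptron is, up to logarithms, but the version space perceptron is not. When every query concerns one classically chosen example, the complexity is
$$\tilde\Theta\big(NK^{1/4}+\sqrt{NK}\big).$$
For $K\ge N^2$, the full square-root speed-up in the size of the training set therefore needs no superposed access to that set. The upper bound also holds for gates, with no quantum random access memory. It implies that the known lower bound for oblivious multiparty quantum set disjointness does not extend to general protocols.

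## 1 Introduction

**Table 1.** Queries needed to find a separator of $N$ examples among $K$ hyperplanes.

| Algorithm | Hyperplane | Example | Upper bound | Lower bound for this access |
|---|---|---|---|---|
| Hybrid quantum perceptron [2] | classical | superposed | $\tilde O(K\sqrt N)$ | $\Omega(K\sqrt N)$ (this work) |
| Nested search [3] | superposed | superposed | $\tilde O(\sqrt{NK})$ | $\Omega(\sqrt{NK})$ [5] |
| Version space quantum perceptron [1] | superposed | classical | $\tilde O(N\sqrt K)$ | see next row |
| Pooled quantum perceptron (this work) | superposed | classical | $\tilde O(NK^{1/4}+\sqrt{NK})$ | $\Omega(NK^{1/4}+\sqrt{NK})$ (this work) |

Quantum learning algorithms that are sublinear in the number of examples usually assume that the examples can be addressed in superposition. This requires a quantum random access memory (QRAM). Built from ordinary gates, one such access costs about as much as a pass over the data [6]. A superposition of hypotheses is much cheaper, because the learner generates it itself.

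Quantum perceptrons let us compare these two resources. Wiebe, Kapoor and Svore [1] draw $K$ hyperplanes and apply Grover's search to them, checking the examples in turn. Roget, Di Molfetta and Kadri [2] take the hyperplanes in turn and apply Grover's search to the examples. Liao, Sanders and Byrnes [3] nest the two searches. In each case a square root appears on exactly the registers that are superposed. Is this forced? In particular, must a learner that tests one classically chosen example at a time pay for a full pass at each of $\sqrt K$ Grover iterations?

We show that it need not. Our contributions are as follows.

i) We give an algorithm, the *pooled quantum perceptron*, that makes $\tilde O(NK^{1/4}+\sqrt{NK})$ queries to classically chosen examples, with a corresponding gate count. To our knowledge, the best previous bound for this access was $O(N\sqrt K)$.

ii) We prove a lower bound that matches up to logarithms. It allows any amount of quantum memory and any adaptive choice of examples.

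iii) We prove that no such improvement exists when the hyperplane is the classical register.

iv) We derive consequences for risk, noise and multiparty communication.

All bounds are stated in terms of $K$. The papers [1, 2, 3] take $K$ of order $1/\gamma$ for margin $\gamma$. Sun et al. [4] showed that this choice is not valid in general, and replaced it by $O(\gamma^{-D})$ in fixed dimension $D$. Their correction makes the regime $K\ge N^2$ a natural one.

## 2 Preliminaries

Throughout, $N,K\ge2$, the error parameter satisfies $0<\epsilon\le1/3$, and $\tilde O$ hides powers of $\log(NK/\epsilon)$.

### 2.1 Version space search

Let $(x_i,y_i)_{i\le N}$ be the training set. A hyperplane $w$ *misclassifies* example $i$ if $y_i\langle w,x_i\rangle\le0$. The candidate hyperplanes form a finite set, encoded on $b$ qubits and equipped with a prior $\rho$. A given unitary $U$ prepares
$$u=U|0\rangle=\sum_w\sqrt{\rho(w)}\,|w\rangle .$$
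The *version space* $V$ consists of the candidates that misclassify no example. We put $\mu=\rho(V)$.

In the *list problem*, there are $K$ candidates and $\rho$ is uniform. The task is to return an element of $V$, or "none" if $V$ is empty. Our algorithm also works directly with other priors, such as a discretized Gaussian. In that case $K$ is an upper bound on $1/\mu$.

### 2.2 Queries

A query is the unitary
$$|w,i,z\rangle\mapsto|w,i,z\oplus X_{wi}\rangle,\qquad X_{wi}=\mathbf 1\{w\text{ misclassifies example }i\}.$$
An algorithm has *classical examples* if the register $i$ is measured before every query. It has *classical hyperplanes* if the register $w$ is measured before every query. Between queries it may apply any operation that does not depend on $X$. Gates act on one or two qubits.

### 2.3 Coherent states

Let $v$ be a real vector indexed by the candidates, not necessarily of norm one. A *pool holding $v$* is a variable-length list of hyperplanes in the state
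$$e^{-\|v\|^2/2}\sum_{r\ge0}\frac1{\sqrt{r!}}\;|r\rangle\otimes v^{\otimes r}.$$
This is a coherent state of quantum optics. Such states have been used to encode vectors in communication protocols [8]. We call $\|v\|^2$ the *size* of the pool, since it is the mean length of the list.

We use four operations.

- **Mix** replaces the vectors in at most four pools by their linear combinations under a real orthogonal matrix.
- **Shift** replaces $v$ by $v+su$, for a real number $s$.
- **Test$_I$** negates the coordinates of $v$ on the hyperplanes that misclassify some example in the set $I$.
- **Read** measures a pool and empties it. It returns a Poisson$(\|v\|^2)$ number of independent hyperplanes with law $v_w^2/\|v\|^2$.

The pools always remain in a product state, so it suffices to track the vectors they hold. Lemma 1 implements each operation on qubits at a cost nearly linear in the sizes involved. A Test$_I$ costs an extra factor $|I|$.

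A vector is *$I$-clean* if it is supported on hyperplanes that classify all of $I$ correctly. A derived operation, **Filter$_I$**, rotates the $I$-clean parts of two pools by an angle $\phi$ and leaves the other parts unchanged. To implement it, perform the following twice: apply Test$_I$ to the second pool, then Mix by the rotation $R_{\phi/2}$. Clean coordinates undergo $R_\phi$. The others undergo $(R_{\phi/2}\operatorname{diag}(1,-1))^2$, which is the identity.

## 3 Existing quantum perceptron algorithms

### 3.1 One superposed register

The hybrid perceptron [2] has classical hyperplanes. It spends $\tilde O(\sqrt N)$ queries looking for a counterexample to each candidate.

The version space perceptron [1] has classical examples, and each of its $O(\sqrt K)$ iterations costs $O(N)$ queries. Variable-time search [10] helps when most candidates are rejected early. It does not help when each bad candidate has a single counterexample in a random position.

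The cost $N\sqrt K$ is optimal if the sequence of queried examples is fixed in advance. Among $T$ queries, some example receives at most $T/N$. If all other examples are classified correctly by every candidate, the task is unstructured search on that one example, so $T/N=\Omega(\sqrt K)$ by [11]. Le Gall and Suruga [7] proved the corresponding bound for communication protocols with a fixed pattern of messages.

### 3.2 Two superposed registers

Deciding whether $V$ is empty is a two-level AND–OR tree, whose quantum query complexity is $\Theta(\sqrt{NK})$ [5, 9]. Liao et al. [3] attain this for perceptrons up to logarithms.

Restrictions on coherence have been studied for the query register as a whole. Sun and Zheng [12] bound the number of consecutive coherent queries. Rosmanis [13] shows that dephasing at a constant rate removes the speed-up of unstructured search. Ambainis, Gilyén and Kokainis [14] determine the complexity of two-level AND–OR trees under bounded coherence, using an oracle that measures both indices together. Here we restrict one index and leave the other free.

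## 4 Pooled quantum perceptron: fewer passes over the data

### 4.1 Algorithm

Let $c_i$ be the restriction of $u$ to the hyperplanes whose *first* mistake is example $i$, and let $g$ be its restriction to $V$. Write $c_I=\sum_{i\in I}c_i$. The vectors $c_1,\dots,c_N,g$ have disjoint supports, and
$$u=c_{[N]}+g,\qquad \|g\|^2=\mu .$$

An early Grover iteration adds about $2g$ to the state, at the price of a pass over the data. A pool holding $\lambda c_{[N]}$ lets one iteration add about $\lambda g$ instead. However, this pool contains about $\lambda^2$ hyperplanes, and testing each of them on every example would cancel the gain.

We avoid these tests by also keeping a pool holding $\lambda c_I$ for every dyadic interval $I$. A bad hyperplane is then tested only on the example that first refutes it. Only one small pool, the *carrier*, visits all examples. The interval pools are restored after each pass, like the catalysts of Belovs, Jeffery and Yolcu [15]. For $\lambda^2\le N$, a pass costs $\tilde O(N)$. Building the pools takes $\tilde O(\lambda)$ passes, and the search takes $\tilde O(\sqrt K/\lambda)$ passes.

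**The tree.** Repeat an example if necessary so that $N$ is a power of two, and put $H=1+\log_2N$. The dyadic intervals form a binary tree with leaves at height $0$ and $[N]$ at height $H-1$. Add a root $\top$ at height $H$, with left child $[N]$ and a new leaf $\star$ as its right child. Put $c_\top=u$ and $c_\star=g$. Every internal node $I$, with left child $A$ and right child $B$, then satisfies
$$c_I=c_A+c_B,\qquad c_B\text{ is }A\text{-clean}.\tag{1}$$

There is one pool per node. Between subroutines, the carrier is empty and pool $I$ holds $\sqrt{E_I}\,c_I$. The *charge* $E_I$ is a known number that does not depend on the data.

There are three subroutines. The first two are constructed in Appendix A.1.

- **Transfer$(I,\delta)$** lowers the charge of $I$ by $\delta$ and raises the charge of each child by $\delta$.
- **Boost** is used when all intervals have charge $E$. It raises $E_\star$ by $2\sqrt{E_\star E/H}$ and changes nothing else.
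- **Tap** lowers a charge from $E_I$ to $E'$. It Mixes $\sqrt{E_I-E'}\,c_I$ into the empty carrier and Reads the carrier.

Let $L=\lceil C\ln(NK/\epsilon)\rceil$ for a large absolute constant $C$. Let $E^*$ be the largest power of two not exceeding $\min\{N,\sqrt K\}$.

> **Algorithm 1: Pooled quantum perceptron**
>
> Whenever a Tap of $\star$ gives a nonempty list, stop and return its first element.
>
> 1. Give charge $1$ to every interval and charge $H$ to $\star$. Set $E\leftarrow1$.
> 2. While $E<E^*$:
>    - Put $R=\lceil3\sqrt{EH^3}\rceil$ and $\Delta=3E/R$.
>    - Repeat $R$ times: Shift $\top$ to charge $H\Delta$, then run Transfer$(I,\operatorname{height}(I)\,\Delta)$ at every internal node, from the top down.
>    - Tap every interval down to $2E$, and Tap $\star$ down to $2HE$. Set $E\leftarrow2E$.
> 3. Set $F\leftarrow HE$. While $F\le LK$:
>    - Boost until $E_\star\ge4F$.
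>    - Tap $\star$ down to $2F$. Set $F\leftarrow2F$.
> 4. Return "none".

The list lengths observed in step 2 estimate the sizes of the pools. They determine how many queries each example receives afterwards. This adaptivity is how the algorithm escapes the bound of Section 3.1.

**Theorem 1.** *Let $T=NK^{1/4}+\sqrt{NK}$. Algorithm 1 can be implemented with classical examples, using $\tilde O(T)$ queries, $\tilde O(T)$ calls to controlled $U^{\pm1}$, $\tilde O(bT)$ further gates and $\tilde O(bN)$ qubits. If $\mu\ge1/K$, its output is within total variation distance $\epsilon$ of $\rho(\cdot\mid V)$. If $\mu=0$, it returns "none" with probability at least $1-\epsilon$.*

The proof is in Appendix A.1.

### 4.2 Optimality

Consider algorithms that solve the list problem with probability at least $2/3$ on every matrix $X\in\{0,1\}^{K\times N}$.

**Theorem 2.** *With classical examples, $\Omega(NK^{1/4}+\sqrt{NK})$ queries are necessary.*

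**Theorem 3.** *With classical hyperplanes, $\Omega(K\sqrt N)$ queries are necessary.*

The proofs are in Appendix A.2.

Every matrix arises from a linearly separable training set. In dimension $D>K$, Gaussian vectors $w_0,w_1,\dots,w_K$ are almost surely linearly independent. We can therefore choose the examples so that $y_i\langle w_0,x_i\rangle=1$ and $y_i\langle w_k,x_i\rangle=(-1)^{X_{ki}}$ for $k\ge1$.

## 5 Consequences

### 5.1 Computation and risk

A query to a classically chosen example is an inner-product circuit with that example wired in. At polylogarithmic precision it has $\tilde O(D)$ gates. For a product prior whose state is prepared with $\tilde O(D)$ gates, Theorem 1 gives
$$\tilde O\big(D\,(NK^{1/4}+\sqrt{NK})\big)$$
gates in total, without QRAM. The version space perceptron uses $\tilde O(DN\sqrt K)$. The saving is a factor $\min\{K^{1/4},\sqrt N\}$, up to logarithms.

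This saving has no statistical price. The first separator in a sequence of independent draws from $\rho$, which is what the hybrid perceptron seeks, has law $\rho(\cdot\mid V)$. On any training set with $\mu\ge1/K$, its expected risk and that of our output differ by at most $\epsilon$.

### 5.2 Quantum noise

Dephasing of the example register has no effect on Algorithm 1, because that register is always in a basis state. For $K\ge N^2$, the query complexity is thus $\tilde\Theta(\sqrt{NK})$ at every rate of such dephasing. By Theorem 3, complete dephasing of the hyperplane register raises it to $\tilde\Theta(K\sqrt N)$. In both statements all other registers are noiseless.

### 5.3 Distributed data

Suppose that $N$ players hold subsets of $[K]$, and a coordinator must decide whether the subsets have a common element. The coordinator can simulate a query to example $i$ by exchanging $O(\log K)$ qubits with player $i$. Theorem 1 gives a protocol with $\tilde O(NK^{1/4}+\sqrt{NK})$ qubits of communication, in which every message has a classical destination.

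Le Gall and Suruga [7] proved that *oblivious* protocols, whose pattern of messages is fixed in advance, need $\Omega(N\sqrt K)$ qubits. Their hypothesis therefore cannot be removed.

## 6 Discussion

Our results concern black-box search in the version space. A learner that uses the coordinates of the examples and allows real weights can turn to cutting-plane methods [4]. Our lower bounds do not apply to it, and it is much faster when $K$ is exponentially large. Algorithm 1, on the other hand, uses no convexity. It applies equally to perceptrons with Boolean weights, for which consistency is NP-hard [19], and to any search problem with $N$ constraints.

The algorithm keeps $\tilde O(bN)$ qubits coherent, and most of them are idle at any moment. We count gates and do not charge for idle qubits. We claim no advantage in the product of time and space, and we have not optimized the logarithmic factors.

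## 7 Conclusion

The two registers of a quantum perceptron play different roles. Superposition over hyperplanes is needed for any speed-up in $K$. Superposition over examples saves at most logarithmic factors once $K\ge N^2$, and without it the cost below that threshold is $\tilde\Theta(NK^{1/4})$. It remains to determine the complexity with limited quantum memory, and with partial dephasing of each register at its own rate.

## A Proofs

### A.1 Proof of Theorem 1

We first implement the operations on qubits, and then construct the subroutines. We use two published results.

- There are sorting networks on $n$ items with $O(n\log^2n)$ comparators [17]. Using them to move quantum data follows [16].
- Let a Hamiltonian on $O(\log n)$ qubits have $O(1)$ nonzero entries per row, efficiently computable and of magnitude at most $n$. It can be simulated for unit time with error $\eta$ using $n\operatorname{polylog}(n/\eta)$ gates [18].

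**Lemma 1.** *Let $n\ge C_0\log(2/\eta)$, where $C_0$ is a large constant. Suppose that the pools in an operation have total size at most $n/32$, and that $s^2\le n/32$ in the case of a Shift. Then Mix, Shift and Read can be implemented with error $\eta$ using $nb\operatorname{polylog}(n/\eta)$ gates and $O(n)$ calls to controlled $U^{\pm1}$. Test$_I$ can be implemented with error $\eta$ using $2n|I|$ queries to classical examples and $n|I|\operatorname{polylog}(n)$ gates.*

We call $n$ the *capacity* of the operation. The circuits do not depend on the vectors held.

*Proof.* Store a pool as a counter followed by $b$-qubit registers, with the unoccupied registers set to zero. If $y\le n/8$ and $r\ge n$, a Poisson$(y)$ variable equals $r$ with probability at most $(ey/r)^r\le2^{-r}$. Up to an error $O(2^{-n/2})$, we may therefore restrict to lists of total length at most $n$.

*Read and Test.* Read is a measurement followed by a reset. For Test$_I$, take each of the $n$ registers in turn and compute its $|I|$ query bits. Apply the phase $-1$ if the register is occupied and some bit equals one, then uncompute the bits.

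*Mix.* We first *merge* two lists of lengths $p$ and $q$. Prepare the uniform superposition of tag strings in $\{0,1\}^{p+q}$ with $q$ ones. This is done one bit at a time, by rotations controlled on the numbers of zeros and ones remaining.

Next, interleave the lists according to the tags. To do so, extend the tag string by $n-p$ zeros and $n-q$ ones. Stably sort a copy of it with a sorting network, recording the swaps. Apply these swaps in reverse order to the $2n$ data registers, and uncompute the sort. Finally, replace the counters $(p,q)$ by $r=p+q$. This is reversible because the tags determine $q$.

Since $p!\,q!\binom rq=r!$, merging maps
$$\sum_{p+q=r}\frac{|p,q\rangle\otimes v^{\otimes p}\otimes v'^{\otimes q}}{\sqrt{p!\,q!}}\quad\text{to}\quad\frac{|r\rangle\otimes\big(v\otimes|0\rangle+v'\otimes|1\rangle\big)^{\otimes r}}{\sqrt{r!}}.$$
To Mix two pools, merge them, apply the $2\times2$ orthogonal matrix to each occupied tag, and undo the merge. A Mix of four pools is a product of boundedly many such steps.

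*Shift.* Write $v=au+v^\perp$ with $v^\perp$ orthogonal to $u$. Using $U^{\pm1}$, coherently tag each occupied register by whether it is in the state $u$. Undoing a merge now gives two pools, holding $v^\perp$ and $au$. Apply $U^{-1}$ to the occupied registers of the second pool. Only its counter remains, in the state
$$\chi_a=e^{-a^2/2}\sum_r\frac{a^r}{\sqrt{r!}}|r\rangle .$$

Let $\mathsf a|r\rangle=\sqrt r\,|r-1\rangle$ and $G=s(\mathsf a^\dagger-\mathsf a)$. Then $e^{tG}\chi_a=\chi_{a+ts}$, and $(a+ts)^2\le n/8$ for $0\le t\le1$. Let $G_n$ be the compression of $G$ to $r\le n$. The operator $G-G_n$ vanishes on $r<n$, so Duhamel's formula and the Poisson bound give
$$\|(e^{G}-e^{G_n})\chi_a\|\le\max_{0\le t\le1}\|(G-G_n)\chi_{a+ts}\|=O(n2^{-n/2}).$$
The matrix $G_n$ is antisymmetric and tridiagonal, with entries of magnitude at most $n$. Hence $e^{G_n}$ can be implemented by [18]. Reversing the preparatory steps gives a pool holding $v+su$. ∎

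From now on, write $\lambda_I=\sqrt{E_I}$. The next lemma is the main step. It inserts a clean vector into a large pool while making queries only at the leaves.

**Lemma 2 (Load).** *Let $I$ be an interval of height $j$, and let $v$ be $I$-clean. Suppose that each pool $J\subseteq I$ holds $\lambda_Jc_J$ with $E_J\ge E$. Suppose also that the carrier holds $\sqrt\kappa\,v$ with $\kappa\ge(j+1)/E$. Then one Filter per leaf and one Mix per internal node of this subtree produce*
$$\text{carrier: }\sqrt{\kappa-1/E_I}\;v,\qquad\text{pool }I:\ \lambda_Ic_I+v/\lambda_I,$$
*and leave all other pools as they were. The operations depend only on $\kappa$ and the charges.*

*Proof.* If $I=\{i\}$, the $\{i\}$-clean parts of the carrier and of pool $I$ are $\sqrt\kappa\,v$ and $0$. One Filter rotates them to $\sqrt{\kappa-1/E_I}\,v$ and $v/\lambda_I$.

Otherwise, apply the lemma to the left child $A$ and then to the right child $B$. The second call is allowed because $\kappa-1/E_A\ge j/E$. The four pools $(\text{carrier},I,A,B)$ now hold $p\otimes c_A+q\otimes c_B+r\otimes v$, where
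$$p=(0,\lambda_I,\lambda_A,0),\qquad q=(0,\lambda_I,0,\lambda_B),$$
$$r=\big(\sqrt{\kappa-1/E_A-1/E_B},\ 0,\ 1/\lambda_A,\ 1/\lambda_B\big).$$
Put $r'=(\sqrt{\kappa-1/E_I},\,1/\lambda_I,\,0,\,0)$. Then
$$\|r\|^2=\|r'\|^2=\kappa,\qquad \langle p,r\rangle=\langle p,r'\rangle=\langle q,r\rangle=\langle q,r'\rangle=1 .$$
The reflection in $(r-r')^\perp$ therefore fixes $p$ and $q$ and sends $r$ to $r'$. Mix by this reflection. ∎

**Lemma 3 (Transfer).** *Let $I$ be an internal node with children $A$ and $B$. Suppose that all charges in the subtree of $A$ are at least $E$, that $0\le\delta\le E_I$, and that $H\delta^2/E\le E_B$. Then Transfer$(I,\delta)$ can be performed with two Mixes and one Load of $A$.*

*Proof.* Put $\kappa=H/E$ and $v=-\delta c_B$. By (1), $v$ is $A$-clean. Mix pool $B$ with the empty carrier so that the carrier holds $\sqrt\kappa\,v$, and then Load $A$. The pools $(\text{carrier},I,A,B)$ now hold $p\otimes c_A+q\otimes c_B$, where
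$$p=(0,\lambda_I,\lambda_A,0),\qquad q=\big(-\delta\sqrt{\kappa-1/E_A},\ \lambda_I,\ -\delta/\lambda_A,\ \sqrt{E_B-\kappa\delta^2}\big).$$
We have $\|p\|^2=E_I+E_A$, $\|q\|^2=E_I+E_B$ and $\langle p,q\rangle=E_I-\delta$. The vectors
$$p'=\big(0,\sqrt{E_I-\delta},\sqrt{E_A+\delta},0\big),\qquad q'=\big(0,\sqrt{E_I-\delta},0,\sqrt{E_B+\delta}\big)$$
have the same Gram matrix. Mix by an orthogonal matrix that sends $(p,q)$ to $(p',q')$. ∎

**Lemma 4 (Boost).** *If all intervals have charge $E$, Boost can be performed with one Load of $[N]$, two Mixes and two Shifts.*

*Proof.* Put $\lambda=\sqrt E$, $\kappa=H/E$, $\beta=\sqrt{E_\star/\kappa}$ and $v=-\beta g$. Move pool $\star$ into the carrier with a change of sign, so that the carrier holds $\sqrt\kappa\,v$. Load $[N]$, and then Shift pool $[N]$ by $-\lambda u$. Since $u=c_{[N]}+g$, the carrier and pool $[N]$ now hold
$$-\beta\sqrt{\kappa-1/E}\;g\qquad\text{and}\qquad-(\lambda+\beta/\lambda)\,g .$$
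Both are multiples of $g$, and the squares of their coefficients sum to $E_\star+2\beta+E$. One Mix can therefore empty the carrier, leave $-\lambda g$ in pool $[N]$, and put $\sqrt{E_\star+2\beta}\,g$ in pool $\star$. A Shift by $\lambda u$ restores $\lambda c_{[N]}$. Finally, $2\beta=2\sqrt{E_\star E/H}$. ∎

*Proof of Theorem 1.* We analyze the algorithm with exact operations, and account for circuit errors at the end.

*Initialization.* Shift pool $[N]$ to $\sqrt H\,u$, and use Filter$_{[N]}$ to move its clean part to $\star$. Then proceed down the tree. When an interval $I$ of height $j\ge1$ holds $\sqrt{j+1}\,c_I$, Mix $\sqrt j\,c_I$ into its empty left child $A$, leaving $c_I$ behind. Use Filter$_A$ to move $\sqrt j\,c_B$ to the right child. This carries out step 1. The total size is $H$ throughout, and the filtered intervals have total length $O(NH)$.

*Charges.* In one repetition within step 2, an interval of height $j$ receives $(j+1)\Delta$ and passes on $j\Delta$. The pool $\star$ receives $H\Delta$, and $\top$ is emptied. Lemma 3 applies because
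$$H\delta^2/E\le H^3\Delta^2/E\le1\le E_B.$$
After $R$ repetitions, the intervals have charge $4E$ and $\star$ has charge $4HE$. Since $H\Delta\le E$, no interval exceeds charge $5E$ along the way.

In step 3, reaching $4F$ takes at most $1+\frac32\sqrt{FH/E^*}$ Boosts. Since $E_\star\ge HE^*$, a Boost at most triples $E_\star$. Hence $E_\star\le12F$ throughout.

*Measurements.* Call a Read of a pool of size $y$ *accurate* if the observed length $n$ satisfies
$$y\le2n+L\qquad\text{and}\qquad n\le2y+L .$$
By the Poisson Chernoff bounds, this fails with probability at most $e^{-L/8}+e^{-L}$. There are $O(NH+\log(LK))$ Reads, so all are accurate with probability at least $1-\epsilon/4$. Assume for now that they are.

Let $n_I$ be the length observed at the latest Tap of interval $I$, with $n_I=0$ initially. That Tap read the vector $\sqrt E\,c_I$, for the current value of $E$. The numbers $\|c_I\|^2$ sum to at most one on each level. Therefore
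$$E\|c_I\|^2\le2n_I+L,\qquad \sum_In_I\le2HE+2NL.\tag{2}$$
Both inequalities also hold initially, when $E=1$.

At every evaluation of the loop condition in step 3, we have
$$F\mu\le L.\tag{3}$$
Indeed, the preceding Tap of $\star$ read a pool of size at least $F\mu$ and found it empty. If there was no preceding Tap, then $F=H\le L$.

*Output.* If $\mu\ge1/K$, then (3) gives $F\le LK$, so step 4 is never reached. Any returned hyperplane is read from a multiple of $g$. It thus has law $g_w^2/\mu=\rho(w\mid V)$, independently of all observed lengths. If $\mu=0$, then $g=0$ and the output is "none".

*Capacities.* In every Load, $\kappa\|v\|^2$ is at most $1$ during step 2, and at most $12L$ during step 3 by (3). Consider an operation performed at an interval $I$ within a Load, a Transfer or a Tap. It involves only the carrier, pool $I$ and the children of $I$. In a Load, $v$ is orthogonal to the vectors $c_J$ with $J\subseteq I$. The total size involved is therefore at most
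$$10E\|c_I\|^2+12L=O(n_I+L).$$
So capacity $O(n_I+L)$ suffices, and the algorithm knows this number.

The remaining operations of steps 2 and 3 are the Shifts and those involving $\top$ or $\star$. Capacity $O(HE+L)$ suffices for them. Capacity $O(L)$ suffices in step 1. We make the algorithm abort if the second inequality of (2) fails, so that the following bounds hold on every run.

*Cost.* Since $E\le N$, we have $\sum_I(n_I+L)=O(NL)$. One repetition within step 2 performs $O(H)$ operations per node, and one Boost performs $O(1)$ per node. All their Tests concern single examples. By Lemma 1, each repetition and each Boost costs $\tilde O(N)$ queries and calls to $U^{\pm1}$, and $\tilde O(bN)$ gates. The same bounds cover step 1 and each batch of Taps.

Summing geometric series, there are $\tilde O(\sqrt{E^*})$ repetitions and $\tilde O(\sqrt{K/E^*})$ Boosts. The total number of queries is
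$$\tilde O\Big(N\sqrt{E^*}+N\sqrt{K/E^*}\Big)=\tilde O\big(NK^{1/4}+\sqrt{NK}\big),$$
and the other counts follow in the same way. Each pool needs only as many registers as the largest capacity with which it is used. These numbers sum to $\tilde O(N)$.

*Circuit errors.* The number of operations is polynomial in $N$, $K$ and $L$. Choose $\eta$ to be $\epsilon$ divided by a large constant times this number. Capacities that are a large enough multiple of $L$ then satisfy the condition on $\eta$ in Lemma 1.

Stop both the exact and the implemented process at the first inaccurate Read. Until then, Lemma 1 applies to every state of the exact process. Replacing the operations one at a time shows that the stopped processes are within $\epsilon/4$ in total variation. Stopping accounts for a further $\epsilon/4$. The exact process returns an output within $\epsilon/4$ of the claimed law, so the total error is below $\epsilon$. ∎

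### A.2 Proofs of Theorems 2 and 3

Consider an algorithm that makes $T$ queries, padding with idle queries if necessary. Defer every measurement except those of the classical index and of the final answer.

A *history* $h$ is a sequence of measured indices, followed by the answer if the run is complete. Let $\psi_h^X$ be the unnormalized state on input $X$ just after the last entry of $h$ is observed, before the corresponding query. An *antichain* is a set of histories none of which is a proper prefix of another. On any antichain, $\sum_h\|\psi_h^X\|^2\le1$.

The following lemma is the basic step of the adversary method [5], applied to the tree of histories.

**Lemma 5.** *Let $\mathcal S$ be a set of histories closed under prefixes, and let $\mathcal C\subseteq\mathcal S$ be an antichain. For inputs $X$ and $Y$, let $P_h$ project on the values of the unmeasured index for which the entry queried at $h$ differs between $X$ and $Y$. Put $P_h=0$ if no query is made at $h$. Then*
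$$\sum_{h\in\mathcal C}\|\psi_h^X-\psi_h^Y\|^2\le4\sum_{h\in\mathcal S}\|P_h\psi_h^X\|\,\|P_h\psi_h^Y\| .$$

*Proof.* The states agree at the start. If $O_X$ and $O_Y$ are the oracles, the query at $h$ increases the squared distance by
$$2\operatorname{Re}\langle\psi_h^X,(1-O_X^\dagger O_Y)\psi_h^Y\rangle\le4\|P_h\psi_h^X\|\,\|P_h\psi_h^Y\| .$$
The next isometry and measurement distribute this squared distance among the children of $h$, preserving its sum. Add these inequalities over the proper prefixes of the elements of $\mathcal C$. ∎

Both proofs use the same random inputs. Choose a row $k$ and columns $i,j$ independently and uniformly. Give every other row a single one, in an independent uniform column. Row $k$ has a single one in column $i$ in the input $X$, a single one in column $j$ in the input $X'$, and no one in the input $Y$. Thus only $Y$ has a separator. Moreover:

- $k$ is independent of $(X',i)$, and also of $(X,j)$;
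- $(i,j)$ is independent of $(Y,k)$.

We also use the following consequence of the triangle inequality. Let $\mathcal C$ be a set of complete histories, possibly depending on $k,i,j$. If its probability is at least $1/2$ under one of $X,Y$ and at most $1/3$ under the other, then
$$\mathbb E\sum_{h\in\mathcal C}\|\psi_h^X-\psi_h^Y\|^2\ge\Big(\sqrt{1/2}-\sqrt{1/3}\Big)^2>\frac1{60}.\tag{4}$$

*Proof of Theorem 2.* Put $\tau=\lfloor12T/N\rfloor$. Let $\mathcal S$ consist of the histories that query each of $i$ and $j$ at most $\tau$ times. On input $Y$, each of these columns is queried $T/N$ times on average. By Markov's inequality, the run leaves $\mathcal S$ with probability at most $1/6$. So (4) holds for the complete histories in $\mathcal S$ that return a candidate. By Lemma 5, this forces $\tau\ge1$.

For $1\le s\le\tau$, let $\mathcal C_s$ be the antichain of histories in $\mathcal S$ that end with the $s$-th query to column $i$. Let $\Pi_k$ project on hyperplane $k$, and define
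$$\alpha=\max_{s\le\tau}\Big(\mathbb E\sum_{h\in\mathcal C_s}\|\Pi_k\psi_h^X\|^2\Big)^{1/2}.$$
The inputs $X$ and $Y$ differ only at $(k,i)$. Lemma 5, the Cauchy–Schwarz inequality and (4) give
$$1/60\le4\tau\alpha.\tag{5}$$

We bound $\alpha$ by comparing $X$ with $X'$. The set of *all* histories ending with the $s$-th query to $i$ is an antichain. It contains $\mathcal C_s$ and depends only on $i$ and $s$. Since $k$ is independent of $(X',i)$,
$$\mathbb E\sum_{h\in\mathcal C_s}\|\Pi_k\psi_h^{X'}\|^2\le\frac1K.\tag{6}$$

The inputs $X$ and $X'$ differ at most at $(k,i)$ and $(k,j)$. Apply Lemma 5 to them and take expectations. By Cauchy–Schwarz and (6), the histories ending in $i$ contribute at most $4\tau\alpha/\sqrt K$. Exchanging $i$ and $j$ exchanges $X$ and $X'$ and preserves $\mathcal S$, so the histories ending in $j$ obey the same bound. Hence, for every $s$,
$$\mathbb E\sum_{h\in\mathcal C_s}\|\psi_h^X-\psi_h^{X'}\|^2\le\frac{8\tau\alpha}{\sqrt K}.$$
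Together with (6) and the triangle inequality, this yields
$$\alpha\le\frac1{\sqrt K}+\Big(\frac{8\tau\alpha}{\sqrt K}\Big)^{1/2}\le\frac{1+4\tau}{\sqrt K}+\frac\alpha2 .$$
Thus $\alpha\le10\tau/\sqrt K$. Now (5) gives $\tau^2\ge\sqrt K/2400$, and so
$$T\ge N\tau/12\ge NK^{1/4}/600.$$

The bound $\Omega(\sqrt{NK})$ is due to Ambainis [5], and it also follows from Lemma 5. Among the histories of a fixed length that end in $i$, the expected sum of $\|\Pi_k\psi_h^X\|^2$ is at most $1/K$. The expected sum of $\|\psi_h^Y\|^2$ is at most $1/N$. Taking $\mathcal S$ to be all histories gives $1/60\le4T/\sqrt{NK}$. ∎

*Proof of Theorem 3.* Histories now record rows. Put $\tau=\lfloor6T/K\rfloor$, and let $\mathcal S$ consist of the histories that query row $k$ at most $\tau$ times. Since $k$ is independent of $X$, a run on $X$ leaves $\mathcal S$ with probability at most $1/6$. So (4) holds for the complete histories in $\mathcal S$ that answer "none".

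Let $\mathcal C_s$ be the antichain of histories ending with the $s$-th query to row $k$, and let $\Pi_i$ project on example $i$. Since $i$ is independent of $(Y,k)$,
$$\mathbb E\sum_{h\in\mathcal C_s}\|\Pi_i\psi_h^Y\|^2\le\frac1N .$$
Lemma 5 and Cauchy–Schwarz give $1/60\le4\tau/\sqrt N$. Therefore $T\ge K\sqrt N/1440$. ∎
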